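# Conditioning on Random Submanifolds: Instance-wise Local Lower Bounds and Matching Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

Riemannian random submanifold descent (RSDM) minimizes a function on the Stiefel manifold $\mathrm{St}(n,p)$ by rotating the iterate inside a random $r$-dimensional subspace of $\mathbb R^n$. Its known local rate contains the full condition number, and its authors conjectured that the random restriction improves conditioning. We bound how much can be gained near a nondegenerate minimizer, for uniformly random subspaces with $2\le r\le p$ and $r<n$.

Let $\lambda_1\ge\dots\ge\lambda_d=\mu$ be the Hessian eigenvalues. If $10rn\le d$, then on every objective, every update rule that satisfies a fixed Armijo condition needs $\Omega\big(\sum_i\min\{\lambda_i,\lambda_{10rn}\}/(r^2\mu)\big)$ iterations to halve the expected gap from the worst nearby starting point. This holds even if the rule knows the objective and all future subspaces. Exact minimization over the submanifold attains the bound on Procrustes problems, up to constant factors in the rate and in the position of the cutoff.

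In fixed dimensions, exact minimization always removes the influence of the $r-2$ largest eigenvalues, and never that of more than $(r-2)(2n-r+1)/2$. Both counts are sharp for $r\ge3$. RSDM with a constant stepsize removes none.

## 1 Introduction

We study how fast the problem

$$\min\{F(X): X\in\mathbb R^{n\times p},\ X^\top X=I_p\}$$

can be solved when each update is confined to a random submanifold. Han, Poirion and Takeda (2025) introduced such updates to avoid a full-size retraction. Their method, RSDM, draws $P_k\in\mathbb R^{r\times n}$ with orthonormal rows and sets

$$X_{k+1}=U_k(Y_k)X_k,\qquad U_k(Y)=I_n+P_k^\top(Y-I_r)P_k, \tag{1}$$

where $Y_k\in\mathcal O(r)$ comes from one gradient step. Their Theorem 5.7 shows that $O(n^2L/(r^2\mu))$ iterations halve the expected gap near a minimizer. Here $L$ is a smoothness constant and $\mu$ is the Polyak–Łojasiewicz constant.

On ill-conditioned PCA problems they observed much faster convergence than this bound suggests. They conjectured that the random restriction gives a better-conditioned landscape near the optimum, and left the analysis open (their Section 6.2 and Appendix G). They also suggested line search, momentum and higher-order steps as improvements. We therefore ask: *with the best choice of $Y_k$, how much of the Hessian spectrum can the update (1) ignore?*

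The submanifold has dimension $r(r-1)/2$, so Euclidean sketching suggests about $r^2$ eigenvalues. In fact the answer ranges from order $r$ to order $rn$, depending on the eigenvectors. Our results are local. They assume a nondegenerate minimizer, uniform orthogonal sampling, $r\le p$ and $r<n$ (Assumption 2.1).

- **A lower bound on every instance.** If the manifold has dimension at least $10rn$, no Armijo update can halve the gap faster than the known bound allows after $L$ is replaced by $n^{-2}\sum_i\min\{\lambda_i,\lambda_{10rn}\}$. The loss is a factor that depends only on the Armijo constant (Theorem 4.1).

- **Exact thresholds.** In fixed dimensions, exact submanifold minimization always tolerates $r-2$ arbitrarily large eigenvalues. No descent rule tolerates more than $\dim\mathrm{St}(n,r-2)$ of them. Both numbers are sharp for $r\ge3$ (Theorem 4.4).

- **Matching examples.** On Procrustes problems, and on PCA problems with $p$ and $n-p$ comparable, exact minimization meets the lower bound up to constant factors in the rate and the cutoff (Theorem 5.1, Corollary 5.2).

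- **The gradient step.** With any constant stepsize, RSDM is in expectation no faster per iteration than optimally tuned Riemannian gradient descent (RGD) in the canonical metric. With a suitable stepsize it matches our lower bound whenever $\sum_i\lambda_i\ge10rn\lambda_1$ (Proposition 3.2, Theorem 4.6).

### 1.1 Related Works

Updates by small rotations were studied by Shalit and Chechik (2014), Yuan (2023) and Han, Jawanpuria and Mishra (2024). The local rate of Han et al. (2025) is our point of comparison. Poirion, Pokutta and Takeda (2026) show that random sections improve the curvature constants of a Euclidean Frank–Wolfe method. Bresch and Melnyk (2026) derive local rates for a stochastic Rayleigh–Ritz scheme.

Near a minimizer, exact submanifold minimization becomes a sketch-and-project iteration. Gower and Richtárik (2015) expressed the rate of such iterations through an expected projector, and parts (a) and (c) of Proposition 3.2 adapt their arguments. The closest quantitative work is that of Dereziński and Rebrova (2024). They show that a Gaussian sketch of size $m$ removes order $m$ leading eigenvalues. Their sketches have independent rows, whereas our $r(r-1)/2$ search directions are wedge products of only $r$ vectors. Bao et al. (2023) analyze two-sided sketches for $AXB=C$, where the projector is a Kronecker product. It has no such form for a general Hessian.

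Bhaskara et al. (2024) prove inverse-polynomial least singular value bounds for projections of symmetric powers of a matrix, in the harder smoothed model. Hu and Paouris (2024) study small-ball probabilities of simple tensors. We need negative moments with no loss in the dimension, and we prove these directly.

We borrow the leave-one-out method used by Bhaskara et al. (2014), the test matrix of Halko, Martinsson and Tropp (2011), and the variance computation of Hoeffding (1948). The generic rank statements underlying Theorem 4.4 are in the spirit of Green's (1989) restriction theorem, and we claim no novelty for them as algebraic facts.

## 2 Preliminaries

**Notations.** The space $\mathfrak{so}(n)$ of skew-symmetric matrices carries the inner product $\langle A,B\rangle=\frac12\operatorname{tr}(A^\top B)$ and its norm $|\cdot|$. We write $x\wedge y=xy^\top-yx^\top$. Then $\langle A,x\wedge y\rangle=x^\top Ay$, and the $e_i\wedge e_j$ with $i<j$ form an orthonormal basis.

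For a subspace $V\subset\mathbb R^n$, let $\mathcal O(V)$ be the group of orthogonal matrices that fix $V^\perp$ pointwise. Its Lie algebra is $\mathfrak{so}(V)=\operatorname{span}\{x\wedge y:x,y\in V\}$, and $\mathcal P_V$ is the orthogonal projector onto $\mathfrak{so}(V)$. The $L^q$ norm of a random variable is $\|\cdot\|_q$. The letters $c,C$ denote positive absolute constants.

**Assumption 2.1.** Let $2\le r<n$. Either $\mathcal M=\mathrm{St}(n,p)$ and $r\le p$, or $\mathcal M$ is the Grassmann manifold $\mathrm{Gr}(n,p)$ and $r\le\min\{p,n-p\}$. The function $F:\mathcal M\to\mathbb R$ is $C^2$ and has a local minimizer $X^*$ with positive definite Riemannian Hessian.

This assumption is in force throughout. Let $F^*=F(X^*)$. Fix a compact neighborhood $\mathcal U$ of $X^*$ on which $X^*$ is the only minimizer. If $X^*$ is the unique global minimizer, we take $\mathcal U=\mathcal M$.

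Define the operator $H\succeq0$ on $\mathfrak{so}(n)$ by

$$h(\Omega)=\langle\Omega,H\Omega\rangle=\frac{d^2}{dt^2}F(e^{t\Omega}X^*)\Big|_{t=0}.$$

Its range $\mathfrak m$ is the orthogonal complement of the Lie algebra of the stabilizer of $X^*$, and has dimension $d=\dim\mathcal M$. Every $H\succeq0$ with this range comes from some $F$.

Let $\lambda_1\ge\dots\ge\lambda_d=\mu$ be the positive eigenvalues of $H$, and let $\kappa=\lambda_1/\mu$. These are the Hessian eigenvalues in the canonical metric (Edelman, Arias and Smith, 1998). Each is within a factor two of its counterpart in the Euclidean metric. Finally, put

$$\rho=\frac{r(r-1)}{n(n-1)},\qquad D=\binom n2-\binom{n-r+2}2=\frac{(r-2)(2n-r+1)}2 .$$

For a uniformly random $r$-dimensional subspace $V$, Proposition 5.5 of Han et al. (2025) gives $\mathbb E\mathcal P_V=\rho I$.

## 3 Submanifold Methods and Their Local Rate

Let $V_k$ be the row space of $P_k$. The $V_k$ are independent and uniform.

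**Definition 3.1.** A *submanifold method* is an iteration of the form (1). The matrix $Y_k$ may depend on $F$, on $X_0$, on the whole sequence $(P_j)_{j\ge0}$ and on further randomness. Write $\widetilde F_k(Y)=F(U_k(Y)X_k)$.

- It is a *descent method* if it stays in $\mathcal U$ and never increases $F$.
- It is an *$\alpha$-Armijo method*, with $0<\alpha<1$, if in addition
$$F(X_{k+1})\le F(X_k)-\alpha\,\big|\mathrm D\widetilde F_k(I_r)[(Y_k-Y_k^\top)/2]\big|.$$
- *Exact minimization* takes $X_{k+1}$ to minimize $F$ on $\mathcal O(V_k)X_k\cap\mathcal U$.

Any inner solver, with momentum or second-order information, is covered as long as its output meets the stated condition. We measure a method by

$$\mathcal R_K=\limsup_{X_0\to X^*}\frac{\mathbb E[F(X_K)-F^*]}{F(X_0)-F^*}.$$

Its *halving time* is the least $K$ with $\mathcal R_K\le\frac12$.

Let $\Pi_V$ be the orthogonal projector onto $H^{1/2}\mathfrak{so}(V)\subset\mathfrak m$. For $z\in\mathfrak m$,

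$$|\Pi_Vz|^2=\max_{B\in\mathfrak{so}(V),\,h(B)>0}\frac{\langle H^{1/2}z,B\rangle^2}{h(B)}. \tag{2}$$

The local rates are governed by

$$\Gamma=\min_{z\in\mathfrak m,\ |z|=1}\mathbb E|\Pi_Vz|^2 .$$

**Proposition 3.2.**

(a) Exact minimization satisfies $(1-\Gamma)^{2K}\le\mathcal R_K\le(1-\Gamma)^K$. For each $\gamma<\Gamma$, there is a neighborhood of $X^*$ from which $\mathbb E[F(X_k)-F^*]\le(1-\gamma)^k(F(X_0)-F^*)$ for all $k$.

(b) The halving time is at least $\alpha/(16\Gamma)$ for every $\alpha$-Armijo method, and at least $1/(8\sqrt\Gamma)$ for every descent method.

(c) RSDM with any constant stepsize has $\mathcal R_K\ge\big(\frac{\kappa-1}{\kappa+1}\big)^{2K}$.

The right side of (c) is the rate of RGD in the canonical metric with its best constant stepsize. So a constant-stepsize gradient update cannot avoid the condition number. By (a) and (b), the question for other updates reduces to estimating $\Gamma$.

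## 4 Theoretical Guarantees

Table 1 collects the results. All proofs are in the Appendix.

**Table 1.** Halving times under Assumption 2.1. Here $\tau=\sum_i\min\{\lambda_i,\lambda_{10rn}\}$, and $T_j$ is defined in Section 5.

| Update | Objectives | Halving time |
|---|---|---|
| RSDM, stepsize $1/L$ (Han et al., 2025) | all | $O(n^2L/(r^2\mu))$ |
| Any $\alpha$-Armijo method | all, if $10rn\le d$ | $\Omega(\alpha\tau/(r^2\mu))$ |
| Any descent method | all, if $D<d$ | $\Omega((\lambda_{D+1}/\mu)^{1/4}/(r\sqrt n))$ |
| RSDM, any constant stepsize | all | $\Omega(\kappa)$ |
| RSDM, tuned stepsize | all | $O(n\kappa/r+\operatorname{tr}H/(r^2\mu))$ |
| Exact minimization | Procrustes, PCA | $O(nT_{\lceil r/2\rceil}/(r^2\mu))$ |

### 4.1 Main Lower Bound

**Theorem 4.1.** Let $t\ge\mu$, and suppose that $\tau_t:=\sum_{i\le d}\min\{\lambda_i,t\}\ge10rnt$. Then

$$\Gamma\le2500\,\frac{r^2\mu}{\tau_t}.$$

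Consequently every $\alpha$-Armijo method has halving time at least $\alpha\tau_t/(40000\,r^2\mu)$. The choice $t=\lambda_{10rn}$ is admissible whenever $10rn\le d$.

**Remark 4.2 (Proof techniques).** The search directions $u_i\wedge u_j$ are strongly dependent. To isolate one of them, we project out *all* wedges that involve the remaining basis vectors. This costs only $D\le rn$ dimensions and restores conditional independence. A determinant inequality then gives negative moments of order $2r$, which is enough for a net argument. We add the basis vectors one at a time and control the accumulated projection by a chain of Hölder inequalities.

**Remark 4.3 (Other sampling strategies).** Theorem 4.1 and the upper bound in Theorem 4.4 are proved for $\mathbb E|\Pi_Vv|^2$, where $v$ is a fixed bottom eigenvector of $H$. The proof of Proposition 3.2(b) works with this $v$ and needs only that each $V_k$ is marginally uniform. Hence, for any sampling scheme chosen independently of $F$, the resulting lower bounds hold on average over the rotated objectives $F(Q\,\cdot)$, with $Q$ Haar distributed. This includes permutation sampling.

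### 4.2 Exact Thresholds

We now fix the dimensions and ask how many eigenvalues may tend to infinity while $\Gamma$ stays away from zero.

**Theorem 4.4.** There is $c_n>0$, depending only on $n$, such that

$$\Gamma\ge c_n\frac{\mu}{\lambda_{r-1}},\qquad\text{and, if }D<d,\qquad\Gamma\le3r^2n\sqrt{\frac{\mu}{\lambda_{D+1}}}.$$

On $\mathrm{St}(n,p)$ with $r\ge3$, neither index can be improved:

(i) There are objectives with $\lambda_D/\mu\to\infty$ and $\Gamma\ge c/(npr^2)$.

(ii) There are objectives with $\lambda_r=\mu$ and $\Gamma\to0$.

**Remark 4.5 (Comparison with unstructured subspaces).** Let $m=r(r-1)/2<d$. A uniformly random $m$-dimensional subspace of $\mathfrak m$ tolerates order $m$ large eigenvalues (Dereziński and Rebrova, 2024, Corollary 3.5). It cannot tolerate $m$ of them, because it almost surely contains no nonzero vector orthogonal to $m$ given eigenvectors. A random submanifold of the same dimension can therefore be better by a factor of order $n/r$, or worse by a factor of order $r$.

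The gain has a simple source. The rotations in $\mathcal O(V)$ that fix $k$ given vectors form a copy of $\mathcal O(r-k)$. Fixing those $k$ vectors avoids about $kn$ tangent directions at once.

### 4.3 The Gradient Step

**Theorem 4.6.** Let $L'=5n\lambda_1/r+36\operatorname{tr}(H)/r^2$. RSDM with stepsize $\eta=2/(\rho L')$ has $\mathcal R_K\le(1-\mu/L')^K$, and $\Gamma\ge\mu/L'$.

If $\operatorname{tr}H\ge10rn\lambda_1$, then $t=\lambda_1$ is admissible in Theorem 4.1 and $L'\le37\operatorname{tr}(H)/r^2$. On every such objective $\Gamma=\Theta(r^2\mu/\operatorname{tr}H)$. A single tuned gradient step is then as good as exact minimization, up to a constant.

## 5 Matching Examples

We use two of the test problems of Han et al. (2025). Each comes with weights $\sigma_1\ge\dots\ge\sigma_n\ge0$.

**Procrustes problem.** Up to an additive constant, $F(X)=-\operatorname{tr}(M^\top X)$ on $\mathrm{St}(n,p)$. We assume that $M$ has rank $p$. The weights are the singular values of $M$, padded with zeros. Exact minimization takes $Y_k$ to be the polar factor of the $r\times r$ matrix $P_kMX_k^\top P_k^\top$. It costs $O(npr)$ operations, as does an RSDM step.

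**PCA problem.** Here $F(X)=-\operatorname{tr}(X^\top AX)$ on $\mathrm{Gr}(n,p)$. The symmetric matrix $A$ has eigenvalues $a_1\ge\dots\ge a_n$ with $a_p>a_{p+1}$. The weights are the numbers $|2a_i-a_p-a_{p+1}|$ in decreasing order.

**Theorem 5.1.** Let $0\le k\le r-2$ and $s=r-k$, and put

$$\Lambda_k=\frac{nr}{s^2}\Big(1+\frac r{s^2\mu}\sum_{i>k}\sigma_i\Big).$$

For both problems, $\Gamma\ge c/\Lambda_k$. For the Procrustes problem, exact minimization moreover satisfies

$$\mathbb E[F(X_K)-F^*]\le(1-c/\Lambda_k)^K(F(X_0)-F^*)$$

for all $K$, whenever $F(X_0)-F^*\le c\,\sigma_ps^2/(nr)$.

Neither $\Lambda_k$ nor the threshold on the initial gap involves $\sigma_1,\dots,\sigma_k$. Write $T_j=\sum_i\min\{\sigma_i,\sigma_j\}$.

**Corollary 5.2.** Let $\beta=1/2$ for the Procrustes problem and $\beta=\min\{p,n-p\}/n$ for PCA. Let $\ell=\lceil20r/\beta\rceil$. Then

$$c\beta\,\frac{nT_\ell}{r^2\mu}\le\frac1\Gamma\le C\,\frac{nT_{\lceil r/2\rceil}}{r^2\mu}.$$

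The left inequality requires $\ell\le n$ and $\sigma_\ell>0$. The right inequality needs neither condition.

For example, let $r\ge3$ and take a Procrustes problem in which $\lceil r/2\rceil-1$ singular values equal $b\gg1$ and the others equal $1$. Order $rn$ Hessian eigenvalues are then at least $b$. With constant stepsizes, RGD and RSDM need $\Omega(b)$ iterations to halve the gap. Exact submanifold minimization needs $O(np/r^2)$, however large $b$ is.

## 6 Conclusion

A random submanifold can remove ill-conditioning near a minimizer, and it can remove far more eigenvalues than its dimension suggests. The limit is exactly $\dim\mathrm{St}(n,r-2)$ eigenvalues. Beyond order $rn$, every Armijo method pays for the sum of the remaining eigenvalues on every objective. A constant-stepsize gradient update removes none of them, while exact minimization on the submanifold can reach the limit.

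**Limitation.** The results are local and count iterations. They do not cover $r>p$, degenerate minimizers, or subspaces chosen using $F$. Without an Armijo condition, our bound for descent methods is only of order $\Gamma^{-1/2}$. We do not treat general nonmonotone methods, and we do not claim to explain the experiments of Han et al. (2025).

## Appendix A: Proofs

### A.1 Proof of Proposition 3.2

The function $U\mapsto F(UX^*)$ has a critical point at $I_n$. Hence, as $\Omega\to0$,

$$F(e^\Omega X^*)-F^*=\tfrac12h(\Omega)+o(|\Omega|^2),\qquad \frac d{ds}F(e^{sB}e^\Omega X^*)\Big|_{s=0}=\langle H\Omega,B\rangle+o(|\Omega|)|B|. \tag{3}$$

Also $e^Be^\Omega=\exp(B+\Omega+O(|B|^2+|\Omega|^2))$, and $\Omega\mapsto e^\Omega X^*$ is a chart near $0\in\mathfrak m$.

**Upper bound in (a).** Choose a linear map $S_V:\mathfrak m\to\mathfrak{so}(V)$ with $H^{1/2}S_V=\Pi_VH^{1/2}$. Fix $b>0$. At $X=e^\Omega X^*$, apply $e^{-S_V\Omega}$ if $\|S_V\|\le b$, and stay at $X$ otherwise. By (3), the expected ratio of the new gap to the old one is at most

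$$1-\Gamma+\mathbb P(\|S_V\|>b)+o(1).$$

Exact minimization does at least as well. For large $b$, this is at most $1-\gamma$ on a small sublevel set of $F$ in $\mathcal U$. The iteration preserves that set, which proves the upper bounds.

**Linearization of a descent method.** Almost surely, no element of $\mathcal O(V)$ other than $I_n$ fixes $X^*$. On $\mathrm{St}(n,p)$ this holds because $PX^*$ has rank $r$. On $\mathrm{Gr}(n,p)$, suppose that $U\ne I_n$ fixes $X^*$. Then $\operatorname{range}(U-I_n)\subset V$ is invariant under the projector onto $X^*$. So $V$ meets $X^*$ or its orthogonal complement nontrivially, which has probability zero. In both cases $U\mapsto UX^*$ is an embedding of the compact group $\mathcal O(V)$.

Fix such $V_0,\dots,V_{K-1}$ and a unit vector $v\in\mathfrak m$. Start at $X_0=e^{t\Omega_0}X^*$ with $H^{1/2}\Omega_0=v$, and let $t\to0$ along a fixed sequence.

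Descent and quadratic growth on $\mathcal U$ give $\operatorname{dist}(X_k,X^*)=O(t)$. The action is isometric, so $U_k=U_k(Y_k)$ satisfies $\operatorname{dist}(U_kX^*,X^*)=O(t)$. Therefore $U_k=e^{tB_k}$ with $B_k\in\mathfrak{so}(V_k)$ bounded.

Pass to a subsequence along which the gap ratio tends to its lower limit and all the $B_k$ converge. Put

$$\delta_k=H^{1/2}\lim B_k,\qquad z_0=v,\qquad z_{k+1}=z_k+\delta_k.$$

By (3), the gap ratio at step $k$ tends to $|z_k|^2$. By Fatou's lemma, a pathwise lower bound on $|z_K|^2$ gives a lower bound on $\mathcal R_K$ after taking expectations. From now on, $v$ attains the minimum that defines $\Gamma$.

**Lower bound in (a).** For exact minimization, comparison with the updates $e^{tB}$ shows that $z_{k+1}=(I-\Pi_{V_k})z_k$. So $\mathbb Ez_K=(1-\Gamma)^Kv$, and Jensen's inequality applies.

**Part (b).** Since $\delta_k$ lies in the range of $\Pi_{V_k}$,

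$$|z_K|^2\ge2\langle z_K,v\rangle-1\ge1-2\sum_{k<K}|\delta_k|\,|\Pi_{V_k}v|.$$

Descent gives $|z_k|\le1$ and hence $|\delta_k|\le2$. So $\mathcal R_K\ge1-4K\sqrt\Gamma$.

By (3), the Armijo condition becomes

$$\tfrac12(|z_k|^2-|z_{k+1}|^2)=-\langle z_k,\delta_k\rangle-\tfrac12|\delta_k|^2\ge\alpha|\langle z_k,\delta_k\rangle|.$$

It follows that $|\delta_k|^2\le2|\langle z_k,\delta_k\rangle|\le(|z_k|^2-|z_{k+1}|^2)/\alpha$, and so $\sum_k|\delta_k|^2\le1/\alpha$. The Cauchy–Schwarz inequality gives $\mathcal R_K\ge1-2\sqrt{K\Gamma/\alpha}$. Both bounds on the halving time follow.

**Part (c).** RSDM takes its gradient in the Frobenius inner product, which is $2\langle\cdot,\cdot\rangle$. By (3), its linearization in the variable $z=H^{1/2}\Omega$ is

$$z_{k+1}=\big(I-\tfrac\eta2H^{1/2}\mathcal P_{V_k}H^{1/2}\big)z_k. \tag{4}$$

The linearization error is uniform in $P_k$ by compactness. Thus $\mathcal R_K=\max_{|z_0|=1}\mathbb E|z_K|^2$. Now $\mathbb Ez_K=(I-\frac{\eta\rho}2H)^Kz_0$, and

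$$\max\{|1-a\mu|,|1-a\lambda_1|\}\ge\frac{\kappa-1}{\kappa+1}\quad\text{for every real }a.$$

Jensen's inequality finishes the proof. ∎

### A.2 Two Lemmas

**Lemma A.1.** Let $0\preceq Q\preceq I$ act on $\mathfrak{so}(N)$. Let $u$ be uniform on the unit sphere of $\mathbb R^N$, and let $g$ be an independent standard Gaussian vector. Put $\zeta=\langle u\wedge g,Q(u\wedge g)\rangle$. For every positive integer $s$ with $2\operatorname{tr}(Q)/N>4s$,

$$\|1/\zeta\|_s\le\big(2\operatorname{tr}(Q)/N-4s\big)^{-1}.$$

*Proof.* Define $J(x\otimes y)=x\wedge y$, so that $JJ^*=2I$. For $t>0$, let $A=I+2tJ^*QJ$ act on $\mathbb R^N\otimes\mathbb R^N$. Then $\det A=\det(I+4tQ)$.

Let $A_u$ be the $N\times N$ matrix with entries $(u\otimes e_i)^\top A(u\otimes e_j)$. Integrating over $g$ gives $\mathbb Ee^{-t\zeta}=\mathbb E\det(A_u)^{-1/2}$.

The successive block Schur complements $S_1,\dots,S_N$ of $A$ are given by

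$$x^\top S_jx=\min\Big\{w^\top Aw:\ w=x\otimes e_j+\sum_{i<j}x_i\otimes e_i,\ x_i\in\mathbb R^N\Big\},$$

and $\det A=\prod_j\det S_j$. The $j$-th scalar Schur complement of $A_u$ is the same minimum with $x=u$ and every $x_i$ restricted to $\mathbb Ru$. Hence $\det A_u\ge\prod_ju^\top S_ju$.

Writing a Gaussian integral in polar coordinates shows that $\mathbb E(u^\top Su)^{-N/2}=(\det S)^{-1/2}$ for $S\succ0$. Hölder's inequality with $N$ factors therefore gives

$$\mathbb Ee^{-t\zeta}\le\prod_j(\det S_j)^{-1/(2N)}=\det(I+4tQ)^{-1/(2N)}\le(1+4t)^{-a},\qquad a=\frac{\operatorname{tr}Q}{2N}.$$

The last step uses $1+4t\lambda\ge(1+4t)^\lambda$ for $0\le\lambda\le1$. Finally,

$$\mathbb E\zeta^{-s}=\int_0^\infty\frac{t^{s-1}}{(s-1)!}\,\mathbb Ee^{-t\zeta}\,dt\le\frac{4^{-s}}{(a-1)\cdots(a-s)}\le(4a-4s)^{-s}.\qquad∎$$

**Lemma A.2.** Let $W\subset\mathbb R^n$ have dimension at most $r-2$, and let $\mathcal N_W=\operatorname{span}\{x\wedge y:x\in W,\ y\in\mathbb R^n\}$. There is an operator $0\preceq Q_W\preceq H$, with range in $\mathfrak{so}(W^\perp)$, such that

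$$\operatorname{dist}(H^{1/2}B,H^{1/2}\mathcal N_W)^2=\langle B,Q_WB\rangle\quad\text{for all }B,\qquad\operatorname{tr}Q_W\ge\operatorname{tr}H-D\lambda_1.$$

If $D<d$, then also $\|Q_W\|\ge\lambda_{D+1}$.

*Proof.* We have $\mathcal N_W=\mathfrak{so}(W^\perp)^\perp$, so $\dim\mathcal N_W\le D$. Let $\Pi'$ be the projector onto $H^{1/2}\mathcal N_W$, and set $Q_W=H^{1/2}(I-\Pi')H^{1/2}$. This operator vanishes on $\mathcal N_W$ and satisfies the distance formula. The difference $H-Q_W$ is positive semidefinite, with rank at most $D$ and norm at most $\lambda_1$. This gives the trace bound and, by Weyl's inequality, the norm bound. ∎

### A.3 Proof of Theorem 4.1

Let $v$ be a unit eigenvector of $H$ for $\mu$. We bound $\mathbb E|\Pi_Vv|^2$, which is at least $\Gamma$.

By (2), $|\Pi_Vv|^2=\mu\max_B\langle v,B\rangle^2/h(B)$. Capping the eigenvalues of $H$ at $t$ leaves $\mu$ unchanged and can only increase this quantity. Rescaling $H$ does not change $\Pi_V$. So we may assume that

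$$H\preceq I,\qquad\tau:=\operatorname{tr}H\ge10rn.$$

Let $g_1,\dots,g_r$ be independent standard Gaussian vectors. Put

$$W_j=\operatorname{span}(g_1,\dots,g_j),\qquad\Pi_j=\Pi_{W_j},\qquad f_j=|\Pi_jv|^2.$$

Then $f_1=0$, and we must bound $\mathbb Ef_r$.

Fix $1\le j<r$. Let $O=(u_1,\dots,u_j)$ be a uniformly chosen orthonormal basis of $W_j$. It is a Haar frame, independent of $g=g_{j+1}$. Define

$$Ax=(I-\Pi_j)H^{1/2}(Ox\wedge g),\qquad x\in\mathbb R^j.$$

The range of $\Pi_{j+1}$ is the orthogonal sum of the ranges of $\Pi_j$ and $A$.

**Step 1: the least singular value of $A$.** Let $W=\operatorname{span}(u_2,\dots,u_j)$. The space $\mathcal N_W$ contains $\mathfrak{so}(W_j)$ and every $u_i\wedge g$ with $i\ge2$. By Lemma A.2,

$$\operatorname{dist}\big(Ae_1,\operatorname{span}(Ae_2,\dots,Ae_j)\big)^2\ge\zeta:=\langle u_1\wedge g,Q_W(u_1\wedge g)\rangle.$$

In $\zeta$ we may replace $g$ by its projection onto $W^\perp$. Given $W$, the vector $u_1$ is uniform on the unit sphere of $W^\perp$. Apply Lemma A.1 in $W^\perp$ with $s=2r$. Since $D\le rn$ and $\dim W^\perp\le n$,

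$$\|1/\zeta\|_{2r}\le\big(2(\tau-rn)/n-8r\big)^{-1}\le n/\tau.$$

The same argument applies to every column, so $A$ is almost surely injective. The entry $((A^\top A)^{-1})_{11}$ is the reciprocal of the squared distance above. The law of $A$ is invariant under right multiplication by $\mathcal O(j)$. Hence

$$\|x^\top(A^\top A)^{-1}x\|_{2r}\le n/\tau\quad\text{for every fixed unit vector }x.$$

The unit sphere of $\mathbb R^j$ has a $\frac14$-net with at most $9^j$ points. The norm of a positive semidefinite matrix is at most twice the maximum of its quadratic form on this net. Therefore $\theta_j=\|(A^\top A)^{-1}\|$ satisfies

$$\|\theta_j\|_{2r}\le2\cdot9^{j/(2r)}\,n/\tau\le6n/\tau. \tag{5}$$

**Step 2: the increment.** With $b=A^\top v$, we have $f_{j+1}\le f_j+\theta_j|b|^2$. Moreover

$$b=O^\top\Xi g,\qquad\Xi=H^{1/2}(I-\Pi_j)v=\sqrt\mu\,v-H^{1/2}\Pi_jv.$$

Given $O$, the vector $b$ is centered Gaussian. Recall that $\|\cdot\|_F^2=2|\cdot|^2$ on $\mathfrak{so}(n)$. Thus

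$$m:=\mathbb E[|b|^2\mid O]=\|O^\top\Xi\|_F^2\le2\mu\|O^\top v\|_F^2+4f_j,\qquad\mathbb E[|b|^4\mid O]\le3m^2.$$

For a uniform unit vector $u$ and $S\succeq0$, we have $\|u^\top Su\|_2\le\sqrt3\operatorname{tr}(S)/n$. Taking $S=vv^\top$, which has trace $2$, shows that $\|O^\top v\|_F^2$ has $L^2$ norm at most $2\sqrt3j/n$. Hence, for $1\le q\le2$,

$$\big\||b|^2\big\|_q\le\sqrt3\,\|m\|_q\le12\mu j/n+7\|f_j\|_q. \tag{6}$$

**Step 3: summation.** Define $q_j$ by $1/q_j=1/2+j/(2r)$, and let $a_j=\|f_j\|_{q_j}$. Then $1\le q_j\le2$, $q_r=1$ and $1/q_{j+1}=1/q_j+1/(2r)$. Hölder's inequality with (5) and (6) gives

$$a_{j+1}\le\Big(1+\frac{42n}\tau\Big)a_j+\frac{72\mu j}\tau.$$

Since $a_1=0$ and $42rn/\tau\le4.2$,

$$\mathbb Ef_r=a_r\le36e^{4.2}\,\frac{r^2\mu}\tau\le2500\,\frac{r^2\mu}\tau.$$

The bound on the halving time follows from Proposition 3.2(b). ∎

### A.4 Proof of Theorem 4.4

**Upper bound.** Let $u_1,\dots,u_r$ be a Haar frame spanning $V$. For $i<j$, let $W$ be the span of the other $r-2$ vectors, and put $q_{ij}=\langle u_i\wedge u_j,Q_W(u_i\wedge u_j)\rangle$.

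If $B=\sum_{i<j}B_{ij}\,u_i\wedge u_j$, then Lemma A.2 gives $h(B)\ge B_{ij}^2q_{ij}$ for each pair. With $v$ as in A.3, formula (2) yields

$$|\Pi_Vv|^2\le\min\Big\{1,\sum_{i<j}\frac\mu{q_{ij}}\Big\}\le\sum_{i<j}\min\Big\{1,\frac\mu{q_{ij}}\Big\}.$$

Condition on $W$, and let $w\in\mathfrak{so}(W^\perp)$ be a unit top eigenvector of $Q_W$. Then $q_{ij}\ge\lambda_{D+1}\xi^2$ with $\xi=u_i^\top wu_j$.

Let $g,g'$ be independent standard Gaussian vectors in $W^\perp$. The nonzero singular values of $w$ come in equal pairs $\omega_l,\omega_l$, with $\sum_l\omega_l^2=1$. So $g^\top wg'$ has characteristic function

$$\prod_l(1+t^2\omega_l^2)^{-1}\le(1+t^2)^{-1},$$

and its density is at most $1/2$.

By Gram–Schmidt, $g^\top wg'$ has the law of $R\xi$, where $R=|g\wedge g'|$ is independent of $\xi$. Since $\mathbb ER^2\le n^2$, we have $\mathbb P(R\le2n)\ge3/4$. Hence

$$\mathbb P(|\xi|\le t)\le\tfrac43\,\mathbb P(|g^\top wg'|\le2nt)\le3nt.$$

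For $a>0$ it follows that

$$\mathbb E\min\{1,a^2/\xi^2\}=\int_0^1\mathbb P(|\xi|<a/\sqrt y)\,dy\le6na.$$

Take $a^2=\mu/\lambda_{D+1}$ and sum over the pairs.

**Lower bound.** Let $\mathcal E\subset\mathfrak{so}(n)$ have dimension $r-1$. We first show that $\mathcal P_V$ is almost surely injective on $\mathcal E$.

Take independent standard Gaussian vectors $g_1,\dots,g_n$. For an index set $I$, let

$$\mathcal E_I=\{w\in\mathcal E:g_a^\top wg_b=0\text{ for all }a,b\in I\}.$$

A matrix with polynomial entries has its maximal rank almost everywhere. So $\dim\mathcal E_I$ almost surely equals a constant $k_{|I|}$, and $k_1=r-1$.

Suppose that $k_{j+1}=k_j$ for some $j<r$. Then $\mathcal E_I=\mathcal E_{I'}$ whenever $I\subset I'$ have sizes $j$ and $j+1$. Exchanging indices one at a time shows that all these spaces coincide. Their elements vanish on every pair $g_a,g_b$, so they are zero. Thus $k_j$ decreases strictly until it reaches zero, and $k_r=0$.

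Let $\varsigma=\min\{|\mathcal P_Vw|:w\in\mathcal E,\ |w|=1\}$. We have shown that $\mathbb E\varsigma^2>0$. This expectation is continuous in $\mathcal E$. By compactness, it is at least $2c_n>0$ for all $\mathcal E$ and all $r<n$.

Now fix a unit vector $z\in\mathfrak m$. Let $H'\succeq H$ be obtained by raising every eigenvalue of $H$ below $\lambda_{r-1}$, including the zero eigenvalues, to $\lambda_{r-1}$. Choose $\mathcal E$ to contain $G=H^{1/2}z$ and the top $r-2$ eigenvectors of $H$. Then $H'$ preserves $\mathcal E$ and equals $\lambda_{r-1}I$ on $\mathcal E^\perp$.

Put $B_0=(H')^{-1}G\in\mathcal E$ and $a=\langle G,B_0\rangle$. Then $a\ge\mu/\lambda_{r-1}$ and $a\ge\lambda_{r-1}|B_0|^2$.

The projection from $\mathfrak{so}(V)$ to $\mathcal E$ is the adjoint of $\mathcal P_V|_{\mathcal E}$. So some $B\in\mathfrak{so}(V)$ projects to $B_0$ and has $|B|\le|B_0|/\varsigma$. For this $B$,

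$$\langle G,B\rangle=a,\qquad h(B)\le a+\lambda_{r-1}|B|^2\le2a/\varsigma^2.$$

By (2), $\mathbb E|\Pi_Vz|^2\ge a\,\mathbb E\varsigma^2/2\ge c_n\mu/\lambda_{r-1}$.

**Example (i).** Take the Procrustes problem with $\sigma_1=\dots=\sigma_{r-2}=b\ge1$ and $\sigma_{r-1}=\dots=\sigma_p=1$. By the description of the Hessian in A.6, $\lambda_D\ge b$ and $1\le\mu\le2$. Theorem 5.1 with $k=r-2$ gives $\Gamma\ge c/(npr^2)$. Let $b\to\infty$.

**Example (ii).** Let $X^*$ consist of the first $p$ columns of $I_n$. Let $H$ be the projector onto $\mathfrak m$ plus $b$ times the projector onto $\operatorname{span}\{e_1\wedge e_j:2\le j\le r\}$. Then $\lambda_r=\mu=1$.

Almost surely, a vector of $V$ is determined by its first $r$ coordinates. For $B\in\mathfrak{so}(V)$, the vector $Be_1$ lies in $V$ and has first coordinate zero. So for some finite $C_V$,

$$B_{r+1,1}^2\le C_V\sum_{j=2}^rB_{j1}^2\le C_Vh(B)/b.$$

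By (2), $|\Pi_V(e_1\wedge e_{r+1})|^2\le\min\{1,C_V/b\}$. Dominated convergence gives $\Gamma\to0$ as $b\to\infty$. ∎

### A.5 Proof of Theorem 4.6

**Lemma A.3.** Let $h$ be any positive semidefinite form on $\mathfrak{so}(N)$, with operator $H$. Let $g,g_1,\dots,g_s$ be independent standard Gaussian vectors, with $s\ge2$. Put $S=\sum_ag_ag_a^\top$ and $\widehat\Omega=S\Omega S/(s(s-1))$. Then $\mathbb E\widehat\Omega=\Omega$ and

$$\mathbb Eh(\widehat\Omega)\le h(\Omega)+\frac{\mathbb Eh(g\wedge\Omega g)}s+\frac{36\operatorname{tr}(H)|\Omega|^2}{s^2}.$$

*Proof.* The matrix $\widehat\Omega$ is the average of $K_{ab}=\frac12(g_a^\top\Omega g_b)\,g_a\wedge g_b$ over the pairs $a<b$. We have $\mathbb E[K_{ab}\mid g_a]=-\frac12g_a\wedge\Omega g_a$ and $\mathbb EK_{ab}=\Omega$. Expand $\mathbb Eh(\widehat\Omega)$ as an average over two pairs.

- Disjoint pairs contribute $h(\Omega)$ each.
- Pairs that share one index make up a fraction at most $4/s$. They contribute $\frac14\mathbb Eh(g\wedge\Omega g)$ each.
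- Equal pairs make up a fraction at most $4/s^2$. They contribute $\mathbb Eh(K_{12})$ each.

A bilinear form $\phi$ in $g_1,g_2$ satisfies $\mathbb E\phi^4\le9(\mathbb E\phi^2)^2$. Diagonalizing $H$ and using the Cauchy–Schwarz inequality gives $\mathbb Eh(K_{12})\le\frac14\cdot9\cdot2|\Omega|^2\cdot2\operatorname{tr}H$. ∎

Apply the lemma with $N=n$, $s=r$ and $V=\operatorname{range}S$. We have

$$\mathbb Eh(g\wedge\Omega g)\le\lambda_1\mathbb E\big[|g|^2|\Omega g|^2\big]=2(n+2)\lambda_1|\Omega|^2,$$

so $\mathbb Eh(\widehat\Omega)\le L'|\Omega|^2$.

Given $V$, the map $B\mapsto\mathbb E[SBS\mid V]$ on $\mathfrak{so}(V)$ commutes with conjugation by signed permutations of an orthonormal basis of $V$. It is therefore a multiple of the identity. By rotation invariance, the multiple does not depend on $V$. Since $S\Omega S=S(\mathcal P_V\Omega)S$, unbiasedness gives $\mathbb E[\widehat\Omega\mid V]=\rho^{-1}\mathcal P_V\Omega$. By Jensen's inequality,

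$$\mathbb Eh(\rho^{-1}\mathcal P_V\Omega)\le L'|\Omega|^2.$$

Use this in (4) with $\Omega=H^{1/2}z_k$ and $\eta=2/(\rho L')$. We obtain

$$\mathbb E[|z_{k+1}|^2\mid z_k]\le|z_k|^2-|H^{1/2}z_k|^2/L'\le(1-\mu/L')|z_k|^2.$$

This bounds $\mathcal R_K$. Since $|(I-\Pi_{V_k})z_k|\le|z_{k+1}|$, it also gives $\Gamma\ge\mu/L'$. ∎

### A.6 Proof of Theorem 5.1

**The Hessians.** For the Procrustes problem, write the polar decomposition $M=X^*M_0$ with $M_0\succ0$. Then $h(\Omega)=\|\Omega X^*M_0^{1/2}\|_F^2$, and we work in an eigenbasis of $X^*M_0X^{*\top}$.

For PCA, we work in an eigenbasis of $A$. The Hessian is diagonal in the wedges of this basis. Its entries are $2(a_i-a_j)$ for $i\le p<j$, and zero otherwise.

In both cases, order the basis by decreasing weight and put $\Sigma=\operatorname{diag}(\sigma_i)$. Call a pair $\{i,j\}$ *active* if $e_i\wedge e_j\in\mathfrak m$. The positive eigenvalues of $H$ are the numbers $\sigma_i+\sigma_j$ over the active pairs. Thus

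$$h(\Omega)\le h_\Sigma(\Omega):=\|\Sigma^{1/2}\Omega\|_F^2=\sum_{i<j}(\sigma_i+\sigma_j)\Omega_{ij}^2,$$

with equality on $\mathfrak m$. Write $\nu=\sum_{i>k}\sigma_i$ and $\theta=30r/s^2$. Note that $\theta\ge30/s\ge30/n$.

**A basis of $V$.** Let $V$ be the range of an $n\times r$ standard Gaussian matrix $G$. Let $G_1$ consist of its first $k$ rows, and put $\Theta=(G_1G_1^\top)^{-1}$.

For a $k\times(k+s)$ standard Gaussian matrix with $k,s\ge2$, Proposition 10.2 of Halko et al. (2011) states that $\mathbb E\|G_1^+\|\le e\sqrt{k+s}/s$. For $k=1$, the same bound follows from $\mathbb E\|G_1^+\|^2=1/(r-2)$. By Markov's inequality, $\|\Theta\|\le\theta$ with probability at least $1/2$. Condition on such a $G_1$. For $k=0$, no conditioning is needed.

Let $Z=[GG_1^+,\,0]\in\mathbb R^{n\times n}$. Its first $k$ rows are $[I_k,0]$. Its other rows are independent $N(0,\Theta)$ vectors, padded with zeros.

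Apply $G$ to an orthonormal basis of $\ker G_1$ to obtain $g_1,\dots,g_s\in V$. These are independent standard Gaussian vectors in the last $n-k$ coordinates, and they are independent of $Z$. Put $S=\sum_ag_ag_a^\top$ and $\bar S=S/s$.

**An unbiased direction.** For $\Omega\in\mathfrak m$, define

$$B=Z\Omega Z^\top+Z\Omega\bar S+\bar S\Omega Z^\top+\frac{S\Omega S}{s(s-1)}.$$

This matrix is skew-symmetric with range in $V$, so $B\in\mathfrak{so}(V)$.

Let $Z'$ be an independent copy of $Z$. The diagonal of $Z\Omega Z^\top$ vanishes. Each off-diagonal entry has the same law as the corresponding entry of $Z\Omega Z'^\top$. Also $\mathbb EZ$ and $\mathbb E\bar S$ are the projectors onto the first $k$ and the last $n-k$ coordinates. Together with Lemma A.3, this shows that the means of the four terms are the four blocks of $\Omega$. Hence $\mathbb EB=\Omega$.

Let $\Sigma_1,\Sigma_2$ be the two diagonal blocks of $\Sigma$. The nonzero blocks of $\mathbb EZ^\top\Sigma Z$ and $\mathbb E\bar S\Sigma\bar S$ are

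$$\Sigma_1+\nu\Theta\qquad\text{and}\qquad(1+1/s)\Sigma_2+(\nu/s)I.$$

The same formulas hold with $I$ in place of $\Sigma$ and $n-k$ in place of $\nu$. So for $T\in\{Z,\bar S\}$,

$$\mathbb ET^\top\Sigma T\preceq2\Sigma+\nu\theta I,\qquad\mathbb ET^\top T\preceq2n\theta I.$$

If $T,T'$ are independent and each is distributed as $Z$ or as $\bar S$, then

$$\mathbb E\|\Sigma^{1/2}T\Omega T'^\top\|_F^2=\operatorname{tr}\big(\Omega^\top\mathbb E[T^\top\Sigma T]\,\Omega\,\mathbb E[T'^\top T']\big)\le4n\theta\big(h_\Sigma(\Omega)+\nu\theta|\Omega|^2\big).$$

This bounds the two middle terms of $B$. Since $\Sigma$ is diagonal, the entrywise comparison above shows that it also bounds the first term.

For the last term, apply Lemma A.3 to $h_\Sigma$ on $\mathfrak{so}(n-k)$ and to the lower right block $\Omega'$ of $\Omega$. The trace of this form is at most $n\nu$. Since $g\perp\Omega'g$,

$$\mathbb Eh_\Sigma(g\wedge\Omega'g)=\mathbb E\big[g^\top\Sigma_2g\,|\Omega'g|^2+|g|^2|\Sigma_2^{1/2}\Omega'g|^2\big]\le6\nu|\Omega|^2+3nh_\Sigma(\Omega).$$

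Combining the four terms gives

$$\mathbb Eh_\Sigma(B)\le Cn\theta\big(h_\Sigma(\Omega)+\nu\theta|\Omega|^2\big). \tag{7}$$

We take $C\ge1$. Since $|\Omega|^2\le h(\Omega)/\mu$,

$$\mathbb Eh(B)\le\Lambda h(\Omega),\qquad\Lambda=Cn\theta(1+\nu\theta/\mu).$$

The number $\Lambda$ is at most an absolute constant times $\Lambda_k$.

For $z=H^{1/2}\Omega$,

$$|z|^2=\mathbb E\langle\Pi_Vz,H^{1/2}B\rangle\le\big(\mathbb E|\Pi_Vz|^2\big)^{1/2}\sqrt\Lambda\,|z|.$$

Removing the conditioning on $G_1$ gives $\Gamma\ge1/(2\Lambda)$.

**The explicit Procrustes bound.** Write $\|A\|_0=\|AM_0^{1/2}\|_F$ and $E=X-X^*$. Then

$$F(X)-F^*=\tfrac12\|E\|_0^2\ge\tfrac12\sigma_p\|E\|_F^2.$$

On the stated sublevel set, $n\theta\|E\|_F^2$ is therefore at most a small absolute constant. In particular $\|E\|_F\le1/2$.

The matrix $E+\frac12X^*E^\top E$ is tangent at $X^*$, so it equals $\Omega X^*$ for some $\Omega\in\mathfrak m$. We have

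$$\|\Omega X^*-E\|_0\le\tfrac14\|E\|_0,\qquad|\Omega|\le\tfrac54\|E\|_F.$$

Condition on $G_1$ as before, and take the matrix $B$ constructed for this $\Omega$. Inequality (7) also holds with $\Sigma=I$. It gives $\mathbb E|B|^2\le C(n\theta)^2|\Omega|^2$, which is at most $\Lambda$ when $c$ is small.

For $t>0$, we have $\|e^{-tB}X-X^*\|_0=\|E-(e^{tB}-I)X^*\|_0$. The operator norm of $B$ is at most $|B|$, so

$$\|(e^{tB}-I)X^*\|_0\le t\sqrt{h(B)},\qquad\|(e^{tB}-I-tB)X^*\|_0\le\tfrac12t^2|B|\sqrt{h(B)}.$$

Expand the square, and use $\mathbb EB=\Omega$ and $\sqrt{h(\Omega)}\le\frac54\|E\|_0$. This gives

$$\mathbb E\|e^{-tB}X-X^*\|_0^2\le\big(1-\tfrac32t+3t^2\Lambda\big)\|E\|_0^2.$$

At $t=1/(4\Lambda)$, the factor is $1-3/(16\Lambda)$. Exact minimization does at least as well, and it never increases $F$ for the remaining values of $G_1$. So each step multiplies the expected gap by at most $1-3/(32\Lambda)$ and stays in the sublevel set. ∎

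### A.7 Proof of Corollary 5.2

**Right inequality.** Apply Theorem 5.1 with $k=\lceil r/2\rceil-1$, so that $s>r/2$.

We have $\mu\le2\sigma_{k+1}$. For the Procrustes problem this holds because the pair $\{k+1,k+2\}$ is active. For PCA it holds because every weight is at least $a_p-a_{p+1}=\mu/2$. Hence

$$T_{k+1}\ge(k+1)\sigma_{k+1}\ge r\mu/4,\qquad T_{k+1}\ge\sum_{i>k}\sigma_i.$$

Therefore $\Lambda_k\le CnT_{k+1}/(r^2\mu)$.

**Left inequality.** Every index with positive weight lies in at least $\beta n$ active pairs. So at least $\ell\beta n/2\ge10rn$ active pairs meet $\{1,\dots,\ell\}$. It follows that $10rn\le d$ and $t:=\lambda_{10rn}\ge\sigma_\ell$. Thus

$$\tau_t\ge\sum_{\{i,j\}\text{ active}}\frac{\min\{\sigma_i,\sigma_\ell\}+\min\{\sigma_j,\sigma_\ell\}}2\ge\frac{\beta n}2\,T_\ell,$$

and Theorem 4.1 gives the claim. ∎
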